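\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\pos}[1]{\left[#1\right]^+}

\begin{document}

\title{Performance Bounds beyond Bandwidth Sharing for Weighted Round-Robin Schedulers under Constrained Cross-Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under constrained cross-traffic, weighted round robin (WRR) and its interleaved variant (IWRR) have been analyzed as approximations of generalized processor sharing. The leftover service curves that Constantin, Nikolaus and Schmitt obtained in this way later had to be corrected. We instead follow the scheduler slot by slot. When every flow has an arrival curve, this gives a strict leftover service curve and a delay bound for any cyclic schedule, without concavity or convexity assumptions and without a search over subsets of flows. The delay bound \emph{equals} the worst-case delay if the arrival curves are concave, the aggregate service curve is convex, cross-packets may be arbitrarily short, and the packet lengths of the flow of interest are constant or may vary by a factor of at least two. With prescribed cross-packet lengths, computing the worst-case delay is NP-hard. For WRR with token buckets and a rate-latency server that is not overloaded, we also give a closed-form curve with an optimal constant, valid for all packet lengths. On a family of systems with $n$ flows it yields a delay bound of $7n+2$, whereas every bound that rests on pairwise sharing inequalities exceeds $n(n-1)$.
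\end{abstract}

\section{Introduction}

Round robin is one of the oldest ways to share a link. It remains popular because it needs little state and protects flows from each other. In weighted round robin (WRR), a flow $f_j$ may send up to $w_j$ packets whenever its turn comes. Interleaved weighted round robin (IWRR) grants the same number of packets per round, but spreads them over several cycles \cite{KSC91,TLBB21}.

Worst-case guarantees for these schedulers are usually derived with network calculus \cite{LBT01,BBLC18}. One computes a leftover service curve for a flow of interest and reads off a delay bound. If nothing is known about the cross-traffic, the best strict leftover service curves are stair functions \cite{BBLC18,TLBB21}.

Cross-flows that obey arrival curves may be unable to fill their turns. For generalized processor sharing (GPS), this has been exploited since the work of Parekh and Gallager \cite{PG93}; see also \cite{BL18}. Bouillard extended the approach to bandwidth-sharing policies \cite{Bou21}, and Tabatabaee and Le~Boudec refined it for deficit round robin \cite{TLB}. Constantin, Nikolaus and Schmitt carried it over to WRR and IWRR \cite{CNS22}. Their curves assume concave arrival curves and a convex service curve, and they maximize over $2^{n-1}$ sets of flows. The proofs turned out to be incomplete for variable packet lengths. The authors gave somewhat weaker bounds in an erratum \cite{CNSerr}, and Bouillard gave a correction based on imperfect bandwidth sharing \cite{BouImp}. To our knowledge, these two works are the state of the art. Both describe the scheduler by comparing the departures of two flows at a time.

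In this work, we give up the pairwise description. As in \cite{CNS22}, every flow has an arrival curve, including the flow of interest. Our results are the following.
\begin{enumerate}
\item An explicit recursion gives a strict leftover service curve for any cyclic schedule, with no concavity or convexity assumption (Theorem~\ref{thm:ssc}). It is never below the stair functions.
\item The recursion also gives a delay bound (Theorem~\ref{thm:exact}). This bound is the exact worst-case delay under the concavity and convexity assumptions of \cite{CNS22}, provided that cross-packets have no minimum length and that the packet lengths of the flow of interest are constant or may vary by a factor of at least two. With prescribed cross-packet lengths, the exact problem is NP-hard (Theorem~\ref{thm:np}).
\item For WRR with token buckets and a rate-latency server that is not overloaded, the cross-traffic per round is at most $\kappa$ times the aggregate backlog bound, whatever the weights and packet lengths (Theorem~\ref{thm:wrr}). The constant $\kappa$ is optimal, and $\kappa\le4$ if no cross-flow takes more than half of the server rate. The resulting delay bound can be smaller by a factor of order $n$ than any bound based on pairwise sharing inequalities (Proposition~\ref{prop:sep}).
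\end{enumerate}
Exactness is claimed for the delay bound, not for the service curve. When cross-packets have large minimum lengths, the results of \cite{CNSerr,BouImp} may be better on some instances, and one should use the maximum of the curves.

Several ideas come from earlier work. Counting slots is from \cite{BBLC18,TLBB21}. Subtracting unused service from a traffic-agnostic bound was proposed for deficit round robin in \cite{SLSF18}, in a form that \cite{TLB} showed to be invalid. Greedy worst cases go back to \cite{PG93}, and we prove exactness by turning constraints into a trajectory, as in \cite{BJT10}. Cycle times of polling systems with burstiness constraints were bounded in \cite{AK96,AFRS98}, and the factors that make up $\kappa$ are the familiar busy-period factors of exhaustive polling.

Section~\ref{sec:bg} fixes the network calculus notation, and Section~\ref{sec:sota} describes the schedulers and the known bounds. Section~\ref{sec:new} contains the new results. We evaluate them in Section~\ref{sec:num} and conclude in Section~\ref{sec:concl}.

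\section{Network Calculus Background}
\label{sec:bg}

A lossless server, initially empty, is shared by flows $f_j$, $j\in\mathcal N=\{1,\dots,n\}$, with $n\ge2$. The flow of interest is $f_i$, and the others are the cross-flows. Let $A_j(t)$ and $D_j(t)$ be the data of $f_j$ that arrive and depart in $[0,t)$. Let $A$ and $D$ be their sums over $j$, and write $D(s,t)=D(t)-D(s)$. Packets arrive as a whole, finitely many in any bounded interval, and each $D_j$ is continuous.

The packet lengths of $f_j$ are positive and lie in $[l_j^{\min},l_j^{\max}]$. We assume $l_i^{\min}>0$. For a cross-flow, $l_j^{\min}=0$ means that no minimum is prescribed.

\begin{defn}[Arrival Curve]
A nondecreasing function $\alpha_j$ is an \emph{arrival curve} for $f_j$ if $A_j(t)-A_j(s)\le\alpha_j(t-s)$ for all $s\le t$.
\end{defn}

We take arrival curves to be finite and right-continuous, with $\alpha_j(0)\ge l_j^{\max}$. The constraint then says that the packets arriving in any closed interval $[s,t]$ have total length at most $\alpha_j(t-s)$. The standard example is the token bucket $\alpha_j(t)=b_j+r_jt$.

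\begin{defn}[Strict Service Curve]
An interval is \emph{backlogged} if $A>D$ throughout. The server offers the \emph{strict service curve} $\beta$ if $D(s,t)\ge\beta(t-s)$ for every backlogged interval $(s,t]$. Strict service curves for $f_i$ are defined in the same way from $A_i$ and $D_i$.
\end{defn}

Throughout, the server offers a strict service curve $\beta$ that is nondecreasing, finite, left-continuous and unbounded, with $\beta(0)=0$. It may serve faster than $\beta$. The standard example is the rate-latency curve $\beta_{R,T}(t)=R\pos{t-T}$. We use the pseudo-inverses
\[
g^{\downarrow}(x)=\inf\{t\ge0: g(t)\ge x\},\qquad g^{\uparrow}(x)=\sup\{t\ge0: g(t)\le x\},
\]
with $\inf\emptyset=\infty$.

Each flow is served in FIFO order. The \emph{delay} of a packet is the time from its arrival to the departure of its last bit. If $f_i$ has the arrival curve $b_i+r_it$ and the strict service curve $\beta_{R,T}$ with $R\ge r_i$, its delays are at most $T+b_i/R$ \cite{LBT01}.

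\section{State of the Art on (I)WRR and Its Limits}
\label{sec:sota}

\subsection{Basics on (I)WRR}

A \emph{cyclic schedule} is a periodic sequence of \emph{slots}. Each period, or \emph{round}, contains $w_j\ge1$ slots owned by $f_j$. A \emph{visit} is a maximal run of slots with the same owner. The slots of $f_i$ are called \emph{own slots}, and the others \emph{cross slots}. Under WRR, the slots of each flow form a single visit per round. Under IWRR, a round consists of cycles $c=1,\dots,\max_jw_j$, and cycle $c$ has one slot for each flow with $w_j\ge c$, in the order of the indices.

As in \cite{TLBB21}, only transmissions take time. When a transmission ends at time $t$, the scheduler moves to the next slot whose owner has a waiting packet that arrived before $t$, and sends one packet. If there is no such packet, it idles until the next arrival instant, which may be $t$ itself. It then resumes at the first slot of an arbitrary visit, with the packets of that instant available. A slot is \emph{in progress at $s$} if its transmission starts at or before $s$ and ends after $s$.

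\subsection{Network calculus analysis of (I)WRR}

Consider a stretch of consecutive slots that contains $k$ own slots, not counting its first and last slot. Its cross slots fit into $\lfloor k/w_i\rfloor+1$ rounds. For any cyclic schedule, the number of slots of $f_j$ in the stretch is therefore at most
\begin{equation}\label{eq:count}
N_{ij}(k)=\left(\lfloor k/w_i\rfloor+1\right)w_j .
\end{equation}
For IWRR, one may instead take
\[
N_{ij}(k)=\lfloor k/w_i\rfloor w_j+\pos{w_j-w_i}+\min\{(k\bmod w_i)+1,\,w_j\},
\]
by Lemmas 1--3 in the arXiv version of \cite{TLBB21}.

\begin{thm}[Stair Curves \cite{BBLC18,TLBB21}]\label{thm:stair}
Let $\psi_i(x)=x+\sum_{j\ne i}N_{ij}(\lfloor x/l_i^{\min}\rfloor)\,l_j^{\max}$. Under WRR and IWRR, with the respective $N_{ij}$, the function $\psi_i^{\downarrow}(\beta(t))$ is a strict service curve for $f_i$.
\end{thm}

\subsection{The case of constrained cross-traffic}

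Let $q_i=w_il_i^{\min}$. For $i\in M\subseteq\mathcal N$, let $Q_M=\sum_{j\in M\setminus\{i\}}w_jl_j^{\max}$. The main result of \cite[Cor.~12]{CNS22} asserted that
\begin{equation}\label{eq:wrrm}
\max_{i\in M\subseteq\mathcal N}\ \frac{q_i}{q_i+Q_M}\Big[\beta(t)-\sum_{j\notin M}\alpha_j(t)-Q_M\Big]^+
\end{equation}
is a strict service curve under WRR, for concave $\alpha_j$ and convex $\beta$. This curve is called \emph{WRR M}, and \cite[Cor.~14]{CNS22} is an analogue for IWRR. WRR M is not valid in general \cite{BouImp}, and Section~\ref{sec:history} contains a small counterexample.

The analyses of WRR in \cite{CNS22,CNSerr,BouImp} start from linear forms of the \emph{pairwise sharing inequalities}
\begin{equation}\label{eq:pair}
D_j(s,t)\le\left(\left\lfloor\frac{D_k(s,t)}{w_kl_k^{\min}}\right\rfloor+1\right)w_jl_j^{\max}
\qquad\text{if $j\ne k$ and $f_k$ is backlogged on $(s,t]$.}
\end{equation}
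By \eqref{eq:count}, these hold for every cyclic schedule with the given weights. They cannot express that a packet must already have arrived when its slot comes. This is the information we add.

\section{New Service Curves and Delay Bounds for (Interleaved) Weighted Round Robin}
\label{sec:new}

Unless WRR is named, the results of this section hold for every cyclic schedule.

\subsection{A strict service curve from a slot recursion}

For a time $s$, let $s_0=\sup\{t\le s:A(t)=D(t)\}$ be the start of the current busy period. By left-continuity, $A(s_0)=D(s_0)$. We summarize the history up to $s$ by three numbers:
\begin{equation}\label{eq:actual}
u=s-s_0,\qquad Y=D(s_0,s),\qquad y=D_i(s_0,s).
\end{equation}

\begin{defn}[Slot Recursion]\label{def:rec}
A \emph{phase} is a numbering of the slots by consecutive integers, and $\sigma(m)$ denotes the index of the owner of slot $m$. A \emph{state} is a triple $(u,Y,y)$ with $u\ge0$, $Y\ge\beta(u)$, $0\le y\le\min\{Y,\alpha_i(u)\}$ and
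\[
P\coloneqq\sum_{j\ne i}\alpha_j(u)-(Y-y)\ge0 .
\]
For a state, put
\[
\delta_j(t)=\alpha_j(u+t)-\alpha_j(u),\qquad
\theta(x)=\min\{\beta^{\uparrow}(x),\ \beta^{\uparrow}(Y+x)-u\}.
\]
Let \emph{own loads} $\ell_1,\dots,\ell_p\ge0$ be given, with $\ell_m=0$ at cross slots, and put $L_m=\ell_1+\dots+\ell_m$. Let $c_j(m)$ be $l_j^{\max}$ times the number of slots of $f_j$ among $1,\dots,m$. Starting from $\tau_1=0$ and $H_j(0)=0$, define for $m=1,\dots,p$ and $j\ne i$
\begin{align}
H_j(m)&=\begin{cases}\max\{H_j(m-1),\ c_j(m)-\delta_j(\tau_m)\},&\sigma(m)=j,\\ H_j(m-1),&\text{otherwise,}\end{cases}\nonumber\\
E_m&=\max\Big\{\sum_{j\ne i}\pos{H_j(m)-\alpha_j(u)},\ \sum_{j\ne i}H_j(m)-P\Big\},\label{eq:E}\\
W_m&=L_m+\sum_{j\ne i}c_j(m)-E_m,\qquad \tau_{m+1}=\theta(W_m).\nonumber
\end{align}
\end{defn}

By induction, $0\le H_j(m)\le c_j(m)$, $W_m\ge L_m$ and $\tau_{m+1}\ge0$, so the recursion is well defined.

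The quantity $\alpha_j(u)-D_j(s_0,s)$ is the \emph{credit} of $f_j$. It bounds what the flow has waiting or may still send at once. The credits add up to $P$. Without credit, $f_j$ would leave the capacity $H_j(m)$ unused, and $E_m$ is the capacity that stays unused however the credit is distributed. Setting $E_m=0$ gives back the traffic-agnostic analysis.

\begin{lem}[Latest Slot Times]\label{lem:upper}
Let $(s,t)$ be backlogged. Choose a phase in which the slot in progress at $s$ has a number $\ge1$, and let $p$ be the slot in progress just before $t$. Run the recursion with the state \eqref{eq:actual}, where $\ell_m$ is the data of $f_i$ sent in slot $m$ during $[s,t]$. Then each slot $m\le p$ that is reached after $s$ is reached by time $s+\tau_m$, and $t-s\le\tau_{p+1}$.
\end{lem}

\begin{proof}
Put $Z_j=\alpha_j(u)-D_j(s_0,s)$. Data sent after $s_0$ arrived at or after $s_0$. Hence $0\le Z_j\le\alpha_j(u)$ and $\sum_{j\ne i}Z_j=P$. Also $Y\ge\beta(u)$, so \eqref{eq:actual} is a state.

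Let $s+t_m$ be the time at which slot $m$ is reached, with $t_m=0$ up to and including the slot in progress at $s$. Put $t_{p+1}=t-s$. Let $X_j(m)$ be the data of $f_j$ sent during $[s,t]$ in slots $1,\dots,m$. We show $t_m\le\tau_m$ by induction, starting from $t_1=0$.

Suppose this holds up to $m$, and let $m'\le m$ be a slot of a cross-flow $f_j$. The data counted by $D_j(s_0,s)+X_j(m')$ arrived in $[s_0,s+\tau_{m'}]$. Therefore
\begin{equation}\label{eq:avail}
X_j(m')\le Z_j+\delta_j(\tau_{m'}).
\end{equation}
Moreover, $X_j(m)-X_j(m')\le c_j(m)-c_j(m')$ and $X_j(m)\le c_j(m)$. Taking the best $m'$ gives
\[
X_j(m)\le c_j(m)-\pos{H_j(m)-Z_j}.
\]
The sum $\sum_{j\ne i}\pos{H_j(m)-Z_j}$ is at least each of the two terms in \eqref{eq:E}. Hence $D(s,s+t_{m+1})\le W_m$.

For $0\le v<t_{m+1}$, the interval $(s_0,s+v]$ is backlogged. So $\beta(v)\le W_m$ and $\beta(u+v)\le Y+W_m$. This gives $t_{m+1}\le\theta(W_m)=\tau_{m+1}$.
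\end{proof}

A \emph{scenario} consists of a phase, a state, a number $p\ge1$, and own loads such that $\ell_m\le l_i^{\max}$ for all $m$ and $\ell_m\ge l_i^{\min}$ at every own slot with $1<m<p$.

\begin{thm}[Strict Leftover Service Curve for Cyclic Schedules]\label{thm:ssc}
Assume $n$ flows with arrival curves $\alpha_1,\dots,\alpha_n$ at a server that follows a cyclic schedule and offers the strict service curve $\beta$. Then
\[
\beta^i(t)=\inf\{L_p:\ \text{scenarios with }\tau_{p+1}\ge t\}
\]
is a strict service curve for $f_i$.
\end{thm}

\begin{proof}
Let $f_i$ be backlogged on $(s,t]$. Apply Lemma~\ref{lem:upper}, giving number $1$ to the slot in progress at $s$. An own slot with $1<m<p$ finds a packet and sends it entirely within $[s,t]$. We thus obtain a scenario with $L_p=D_i(s,t)$ and $\tau_{p+1}\ge t-s$.
\end{proof}

Although its definition involves no sets $M$, the curve $\beta^i$ covers all of them at once.

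\begin{cor}[Explicit Lower Bounds]\label{cor:cmp}
\leavevmode
\begin{enumerate}
\item Under WRR and IWRR, $\beta^i$ is at least the stair curve of Theorem~\ref{thm:stair}.
\item Let the cross-flows have concave arrival curves, and let $B=\sup_{u\ge0}\{\sum_{j\in\mathcal N}\alpha_j(u)-\beta(u)\}$ be the aggregate backlog bound. Then, for every $M\ni i$,
\[
\beta^i(t)\ge\frac{q_i}{q_i+Q_M}\Big[\beta(t)-\sum_{j\notin M}\big(\alpha_j(t)-\alpha_j(0)\big)-B-Q_M\Big]^+ .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Take a scenario with $\tau_{p+1}\ge t>0$ and truncate it at the least such $p$. This does not increase $L_p$, and now $\tau_m<t$ for all $m\le p$. From $t\le\beta^\uparrow(W_p)$ we get $\beta(t)\le W_p$.

At most $\lfloor L_p/l_i^{\min}\rfloor$ own slots lie strictly between $1$ and $p$. Hence $c_j(p)\le N_{ij}(\lfloor L_p/l_i^{\min}\rfloor)\,l_j^{\max}$. Since $E_p\ge0$, we obtain $\beta(t)\le\psi_i(L_p)$, which proves part~1.

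For part~2, the second term of \eqref{eq:E} gives
\[
\beta(t)\le L_p+\sum_{j\ne i}\big(c_j(p)-H_j(p)\big)+P .
\]
For $j\in M$, the summand is at most $c_j(p)\le(L_p/q_i+1)w_jl_j^{\max}$. For $j\notin M$, it is at most $\delta_j(t)\le\alpha_j(t)-\alpha_j(0)$. Finally, $P\le B$. Solving for $L_p$ finishes the proof.
\end{proof}

Backlog bounds from other analyses can be fed into the recursion. Suppose that the joint backlog of a set $K$ of cross-flows never exceeds $B_K$. Define $H'_j$ like $H_j$, with $\alpha_j(\tau_m)$ in place of $\delta_j(\tau_m)$. Inequality \eqref{eq:avail} remains true if $Z_j$ is replaced by the backlog of $f_j$ at $s$ and $\delta_j$ by $\alpha_j$. So Lemma~\ref{lem:upper} and Theorem~\ref{thm:ssc} still hold if $\sum_{j\in K}H'_j(m)-B_K$ is added to the maximum in \eqref{eq:E}. By the proof of part~2, the resulting curve is at least the term of \eqref{eq:wrrm} for $M=\mathcal N\setminus K$, with $B_K$ subtracted inside the bracket.

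\subsection{A closed form for WRR}

Under WRR, each cross-flow is visited only once between two visits of $f_i$. This limits the length of a round regardless of the weights.

\begin{thm}[Strict Leftover Service Curve for WRR]\label{thm:wrr}
Assume WRR, $\beta=\beta_{R,T}$ and token buckets $\alpha_j(t)=b_j+r_jt$, with $\sum_{j\in\mathcal N}r_j\le R$ and $\rho_j\coloneqq r_j/R<1$ for $j\ne i$. Put
\[
B=\sum_{j\in\mathcal N}(b_j+r_jT),\qquad \kappa=\prod_{j\ne i}\frac1{1-\rho_j},\qquad Q^*=\min\{Q_{\mathcal N},\ \kappa B\}.
\]
\begin{enumerate}
\item With $\psi^*(x)=x+(\lfloor x/q_i\rfloor+1)Q^*$, the functions
\[
(\psi^*)^{\downarrow}(\beta(t))\ \ge\ \frac{q_i}{q_i+Q^*}\pos{\beta(t)-Q^*}
\]
are strict service curves for $f_i$.
\item For any such $R$, $T$ and rates, part~1 fails for suitable bursts and weights if $\kappa$ is replaced by a smaller number, even with packets of unit length.
\end{enumerate}
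\end{thm}

\begin{proof}[Proof of 1]
Let $f_i$ be backlogged on $(s,t]$, and suppose first that only cross slots are in progress during $[s,t)$. We claim that $D(s,t)\le Q^*$. Each cross-flow is visited at most once, so $D(s,t)\le Q_{\mathcal N}$. With $s_0,u,Y$ as in \eqref{eq:actual}, put
\[
z_j=b_j+r_j(T+Y/R)-D_j(s_0,s),\qquad j\in\mathcal N .
\]
Since $u\le T+Y/R$, every $z_j$ is nonnegative. Since $\sum_jr_j\le R$, we have $\sum_jz_j\le B$.

Let the $h$-th visit in $[s,t]$ belong to $f_j$ and end at $t_h$, truncated at $t$. Put $V_h=D(s,t_h)$ and $V_0=0$. Then $t_h-s_0\le T+(Y+V_h)/R$, and the arrival curve gives
\[
D_j(s_0,s)+V_h-V_{h-1}\le b_j+r_j\big(T+(Y+V_h)/R\big).
\]
This is $(1-\rho_j)V_h\le V_{h-1}+z_j$. Iterating over the visits yields $D(s,t)\le\kappa\sum_jz_j\le\kappa B$, which proves the claim.

Now let $(s,t]$ be any backlogged interval of $f_i$, and put $x=D_i(s,t)$. Between two maximal periods of cross-traffic service, $f_i$ sends $w_i$ whole packets. There are thus at most $\lfloor x/q_i\rfloor+1$ such periods. Hence
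\[
\beta(t-s)\le D(s,t)\le\psi^*(x)\le(1+Q^*/q_i)\,x+Q^*. \qedhere
\]
\end{proof}

\begin{proof}[Proof of 2]
Use unit packets and a server of constant rate $R$. Give an integer burst $b$ to the flow that follows $f_i$ in the round, and burst $1$ to all others. All flows send as early as possible from time $0$, and the scheduler starts with the flow of burst $b$. Choose the weights so large that the first visit of each cross-flow empties its queue.

If the $h$-th visit belongs to $f_j$ and ends at $t_h$, it has sent at least $b_j-1+r_jt_h$ packets. With $t_0=0$, we get $(1-\rho_j)t_h\ge t_{h-1}+(b_j-1)/R$. So $f_i$ receives no service before time $\kappa(b-1)/R$. For $\kappa'<\kappa$ and large $b$, this time exceeds $T+\kappa'B/R$, after which the curve built with $\kappa'$ is positive.
\end{proof}

We have $(1-\rho)^{-1}\le4^{\rho}$ on $[0,1/2]$. So $\kappa\le4$ whenever all cross-flows have $\rho_j\le1/2$, even at full load. In contrast, the latency of each term of \eqref{eq:wrrm} grows with the weights of the flows in $M$, and it diverges as the load of the flows outside $M$ tends to one.

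\subsection{The exact worst-case delay}

For delays, we also use the arrival curve of $f_i$ after time $s$.

\begin{defn}[Admissible Scenario]\label{def:adm}
For an own slot $m$ of a scenario, put
\[
a_m=\max\{\alpha_i^{\downarrow}(L_m),\ \alpha_i^{\downarrow}(y+L_m)-u\}.
\]
The scenario is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item $\sigma(0)=\sigma(p)=i\ne\sigma(1)$, and $\ell_m\ge l_i^{\min}$ at all own slots $1\le m\le p$.
\item $P>0$, and $y$ is a possibly empty sum of numbers from $[l_i^{\min},l_i^{\max}]$.
\item $a_m=0$ at the first of these own slots, and $a_m<\tau_m$ at the others.
\end{enumerate}
Let $d^*$ be the supremum of $\tau_{p+1}-a_p$ over all admissible scenarios.
\end{defn}

The key to exactness is that a single distribution of the credit is worst for all slots simultaneously.

\begin{lem}[Worst Distribution of the Credit]\label{lem:alloc}
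In every scenario, $\tau_m$ is nondecreasing. Moreover, there are numbers $Z_j\in[0,\alpha_j(u)]$ with $\sum_{j\ne i}Z_j\le P$, and loads $x_m\in[0,l_{\sigma(m)}^{\max}]$ with $x_m=\ell_m$ at own slots, such that for all $m\le p$
\[
x_1+\dots+x_m=W_m,\qquad\text{and}\qquad
\sum_{m'\le m,\ \sigma(m')=j}x_{m'}\le Z_j+\delta_j(\tau_m)\quad\text{if }\sigma(m)=j\ne i .
\]
\end{lem}

\begin{proof}
Suppose that $\tau_1\le\dots\le\tau_m$. If $\sigma(m)=j\ne i$, then $H_j(m-1)\ge c_j(m-1)-\delta_j(\tau_m)$. This follows from the previous slot of $f_j$, and it is trivial if there is none. Hence
\begin{equation}\label{eq:incr}
0\le H_j(m)-H_j(m-1)\le l_j^{\max},
\end{equation}
and $E_m-E_{m-1}\le l_j^{\max}$, where $E_0=W_0=0$. At an own slot, $E_m=E_{m-1}$. In both cases $W_m\ge W_{m-1}$, and so $\tau_{m+1}\ge\tau_m$. By induction, $\tau_m$ is nondecreasing and \eqref{eq:incr} holds at every cross slot.

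The vectors $v(m)=(\min\{H_j(m),\alpha_j(u)\})_{j\ne i}$ increase coordinatewise from $v(0)=0$. Join them by line segments. Let $Z$ be the first point of this path whose coordinates add up to $P$, or let $Z=v(p)$ if there is none. For each $m$, one of two cases occurs.
\begin{itemize}
\item If $v(m)\le Z$, then $\pos{H_j(m)-Z_j}=\pos{H_j(m)-\alpha_j(u)}$ for all $j\ne i$.
\item Otherwise $v(m)\ge Z$ and $\sum_{j\ne i}Z_j=P$. Then $\sum_{j\ne i}\pos{H_j(m)-Z_j}=\sum_{j\ne i}H_j(m)-P$.
\end{itemize}
So $\sum_{j\ne i}\pos{H_j(m)-Z_j}$ equals one of the two terms in \eqref{eq:E}. It is at least both of them, so it equals $E_m$.

Put $X_j(m)=c_j(m)-\pos{H_j(m)-Z_j}$, and let $x_m=X_j(m)-X_j(m-1)$ if $\sigma(m)=j\ne i$. By \eqref{eq:incr}, $x_m\in[0,l_j^{\max}]$, and the loads add up to $W_m$. Finally, $H_j(m)\ge c_j(m)-\delta_j(\tau_m)$ gives $X_j(m)\le Z_j+\delta_j(\tau_m)$.
\end{proof}

\begin{thm}[Worst-Case Delay]\label{thm:exact}
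Make the assumptions of Theorem~\ref{thm:ssc}.
\begin{enumerate}
\item Every packet of $f_i$ has delay at most $d^*$.
\item Assume in addition that all $\alpha_j$ are concave, that $\beta$ is convex, that $l_j^{\min}=0$ for $j\ne i$, and that $l_i^{\max}=l_i^{\min}$ or $l_i^{\max}\ge2l_i^{\min}$. Then $d^*$ is the supremum of the delays of $f_i$ over all trajectories.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 1]
Tag a packet of $f_i$, and let $t$ be its departure time. Among the packets of $f_i$ up to and including the tagged one, take the last that has no predecessor or does not arrive before its predecessor has left. Call it the first packet, and let $s$ be its arrival time. Then $f_i$ is backlogged on $(s,t)$, and $y$ in \eqref{eq:actual} is a sum of whole packets.

If a cross slot is in progress at $s$, then its owner has positive credit, so $P>0$. The first packet is then sent in the next own slot. Otherwise the first packet starts at its arrival instant, so the scheduler was idle. Then $u=0$ and $P=\sum_{j\ne i}\alpha_j(0)>0$. In both cases, the first packet uses the first slot of a visit. Give number $0$ to the last own slot that precedes this visit in the schedule.

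The packets from the first to the tagged one use the own slots among $1,\dots,p$, in order. Let the packet of slot $m$ arrive at $s+\hat a_m$. The arrival curve gives $L_m\le\alpha_i(\hat a_m)$ and $y+L_m\le\alpha_i(u+\hat a_m)$, so $a_m\le\hat a_m$. For the first packet, $\hat a_m=0$. Each later packet arrives before its slot is reached, so $\hat a_m<\tau_m$ by Lemma~\ref{lem:upper}. The scenario is therefore admissible. By the same lemma, the delay $t-s-\hat a_p$ is at most $\tau_{p+1}-a_p$.
\end{proof}

\begin{proof}[Proof of 2]
Fix an admissible scenario. We construct trajectories whose delays approach at least $\tau_{p+1}-a_p$. Under our assumptions, $\alpha_j$ and $\beta$ are continuous. The function $\theta$ is concave, continuous and strictly increasing, with $\theta(0)\ge0$.

We may assume $u>0$. If $u=0$, increase $u$ slightly and replace $Y$ by $\max\{Y,\beta(u)\}$. This preserves admissibility and changes $\tau_{p+1}-a_p$ arbitrarily little.

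Take $Z_j$ and $x_m$ from Lemma~\ref{lem:alloc}. Let $\lambda\in(0,1)$ be so close to $1$ that $a_m<\lambda\tau_m$ at all own slots after the first. Choose $\eta>0$ with $\eta\le(1-\lambda)P/n$ and $\eta<(1-\lambda)l_j^{\max}$ for all $j\ne i$. Put
\[
y_j=\alpha_j(u)-\lambda Z_j-\eta>0,\qquad \chi=\sum_{j\ne i}y_j,\qquad Y'=\chi+y .
\]
Then $\chi\ge\sum_{j\ne i}\alpha_j(u)-P$, so $Y'\ge Y$. We first prescribe the service and the order of the transmissions. We then give arrivals that produce this order.

\emph{Step 1: the server.} Let $C=Y'/u$ and
\[
D(t)=Ct\quad(0\le t\le u),\qquad D(u+v)=Y'+\max\{\beta(v),\ \beta(u+v)-Y\}\quad(v\ge0),
\]
until all packets have been sent. We check that $D(s,t)\ge\beta(t-s)$ for all $s\le t$.
\begin{itemize}
\item For $t\le u$, this follows from convexity and $C\ge\beta(u)/u$.
\item For $s\ge u$, both terms of the maximum grow by at least $\beta(t-s)$, because $\beta$ is superadditive.
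\item For $s\le u\le t$, the function $s\mapsto D(t)-Cs-\beta(t-s)$ is concave. It is nonnegative at $s=0$ and at $s=u$, and hence in between.
\end{itemize}
For $x>0$, the output reaches $Y'+x$ at time $u+\theta(x)$.

\emph{Step 2: transmissions before $u$.} Let $N$ be a large integer. At time $0$, the scheduler starts $N$ rounds before slot $1$, which is the beginning of a visit. In these rounds, every slot of a cross-flow $f_j$ carries a packet of length $y_j/(Nw_j)\le l_j^{\max}$. Each round thus carries $\nu=\chi/N$ cross data.

If $y>0$, write $y=e_1+\dots+e_g$ with $e_1\in[l_i^{\min},l_i^{\max}]$ and $e_r=l_i^{\min}$ for $r\ge2$. This is possible by the assumption on $l_i^{\max}$. A packet of $f_i$ of length $e_r$ arrives at
\[
t_r=u\,(e_1+\dots+e_{r-1})/y
\]
and is sent in the next own slot. Put $t_{g+1}=u$, and take $N>y/l_i^{\min}$.

Suppose that the first $r-1$ of these packets have left by $t_r$. Then the cross data sent by $t_r$ is $\chi t_r/u<\chi$. Packet $r$ starts after at most $\nu$ further cross data. It leaves before $t_{r+1}$, because $C(t_{r+1}-t_r)=e_r+\chi e_r/y>e_r+\nu$. From its departure until $t_{r+1}$, the cross data sent by time $t$ is $Ct-yt_{r+1}/u\le\chi t/u$.

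By induction on $r$, the cross data sent by any time $t\le u$ is at most $\chi t/u+\nu$, and the $N$ rounds end exactly at $u$. Both facts are trivial if $y=0$.

Now let a packet of a cross-flow $f_j$ start at time $t$ in round $k\le N$. Then $(k-1)\nu\le\chi t/u+\nu$. The cumulative length of $f_j$, including this packet, is therefore at most $y_jk/N\le y_j(t/u+2/N)$. On the other hand, $\alpha_j(0)\ge\eta$ and $\alpha_j(u)\ge y_j+\eta$, so concavity gives $\alpha_j(t)\ge y_jt/u+\eta$. For large $N$, the cumulative length is thus strictly less than $\alpha_j(t)$.

\emph{Step 3: transmissions after $u$.} For $1\le m\le p$, an own slot carries a packet of length $\ell_m$. A cross slot carries a packet of length $\lambda x_m+\eta/(2p)$, which lies in $(0,l_{\sigma(m)}^{\max}]$. Slots $1,\dots,m$ then carry at least $\lambda W_m$. Since $\theta(\lambda W_m)\ge\lambda\theta(W_m)$, slot $m$ starts no earlier than $u+\lambda\tau_m$, and slot $p$ ends no earlier than $u+\lambda\tau_{p+1}$.

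If $\sigma(m)=j\ne i$, the cumulative length of $f_j$ up to and including slot $m$ is at most
\[
y_j+\lambda\big(Z_j+\delta_j(\tau_m)\big)+\frac\eta2
=(1-\lambda)\alpha_j(u)+\lambda\alpha_j(u+\tau_m)-\frac\eta2<\alpha_j(u+\lambda\tau_m).
\]

\emph{Step 4: arrivals.} A packet of a cross-flow $f_j$ with cumulative length $\Lambda$ arrives at $\alpha_j^\downarrow(\Lambda)$. By Steps 2 and 3, this is strictly before its slot starts, except for the very first transmission, where both times are $0$. Since every cross slot is used, no cross-packet can be sent earlier than planned.

The packet of an own slot $m\ge1$ arrives at $u+a_m$. The first of these arrives at $u$, so it is not seen by slots that are passed at or before $u$. It is present at its own slot, because slot $1$ takes positive time. The others are present because $a_m<\lambda\tau_m$. The scheduler therefore produces exactly the prescribed order.

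\emph{Step 5: arrival curves.} We must show that any block of consecutive packets of a flow has total length at most $\alpha(\Delta)$, where $\alpha$ is the flow's arrival curve and $\Delta$ is the time between the first and last arrival of the block.

First, consider the packets of own slots $m$ to $m'$, where $1\le m\le m'$. We have $L_{m'}\le\alpha_i(a_{m'})$ and $y+L_{m'}\le\alpha_i(u+a_{m'})$. If $a_m=0$, the first inequality suffices. If $a_m>0$, then $L_m=\alpha_i(a_m)$ or $y+L_m=\alpha_i(u+a_m)$. In both cases, concavity gives $L_{m'}-L_m\le\alpha_i(\Delta)-\alpha_i(0)$, and we add $\ell_m\le\alpha_i(0)$. The same argument with $y=u=0$ covers every cross-flow.

Second, consider the block from packet $r$ of Step 2 to the packet of an own slot $m\ge1$. With $\mu=1-t_r/u$, its length is
\[
\mu y+L_m\le\mu\,\alpha_i(u+a_m)+(1-\mu)\,\alpha_i(a_m)\le\alpha_i(u-t_r+a_m).
\]

Third, a block from packet $r$ to packet $r'>r$ of Step 2 has length $y\Delta/u+l_i^{\min}$. Condition 3 of Definition~\ref{def:adm} gives $\alpha_i(u)\ge y+l_i^{\min}$, and $\alpha_i(0)\ge l_i^{\min}$. By concavity, the length is at most $\alpha_i(\Delta)$. A single packet has length at most $\alpha_i(0)$.

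The trajectory is thus legal, and the packet of slot $p$ has delay at least $\lambda\tau_{p+1}-a_p$. Letting $\lambda\to1$ finishes the proof.
\end{proof}

The stair curves and the curves of \cite{CNS22} do not involve the minimum lengths of cross-packets. Under the other assumptions of part~2, no valid delay bound with this property is smaller than $d^*$, whichever method produces it. Each constructed trajectory has finitely many packets, so the worst-case delay also tends to $d^*$ as positive minimum lengths of cross-packets tend to zero.

The definition of $d^*$ contains no variables for individual cross-flows, and the sums in \eqref{eq:E} can be updated with constant work per slot. Suppose that $f_i$ has constant packet length $l$. An admissible scenario is then given by one of at most $w_i$ phases, the integers $y/l$ and $L_p/l$, and the reals $u$ and $Y$. For token buckets and convex $\beta$, induction on $m$ shows that $H_j(m)$ is convex in $(u,Y)$ and that $W_m$ and $\tau_m$ are concave. Also, $a_m$ is convex in $u$. For each phase and pair of integers, we are left with a concave maximization in two variables, whatever the number of flows. Finally, $y+L_p\le\alpha_i(u+\tau_p)$, and Lemma~\ref{lem:alloc} then gives $\beta(u+\tau_p)\le\sum_{j\in\mathcal N}\alpha_j(u+\tau_p)$. So only finitely many pairs occur if $\sum_j\alpha_j(t)<\beta(t)$ for all large $t$.

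With prescribed cross-packet lengths, the problem is hard even for a single packet.

\begin{thm}[Prescribed Packet Lengths]\label{thm:np}
It is NP-hard to decide whether the worst-case delay of $f_i$ under WRR exceeds a given number. This holds even for $\beta(t)=t$, token buckets, a constant packet length for each flow, weights at most $2$, and a flow of interest that sends one packet.
\end{thm}

\begin{proof}
We reduce from \textsc{Partition} \cite{GJ79}: given positive integers $v_1,\dots,v_g$ with even sum $2S$, decide whether some subset has sum $S$. A round visits the following flows in order.
\begin{itemize}
\item The flow $f_1$ has weight $2$, packet length $2S$, burst $2S$ and rate $2S/(3S-\frac12)$. Its packets are thus at least $3S-\frac12$ apart.
\item For each $h$, an \emph{item} flow has weight $1$, packet length and burst $v_h$, and rate $0$.
\item The flow $f_i$ has weight $1$, packet length and burst $1$, and rate $0$.
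\end{itemize}

Suppose that some subset has sum $S$, and let the server run at rate $1$. The first item of the subset arrives at time $0$, and its other items arrive at $\frac14$. Packets of $f_1$ arrive at $\frac14$ and $3S-\frac14$. The remaining items and the packet of $f_i$ arrive at $S$. The subset is sent in $[0,S]$, the packets of $f_1$ in $[S,5S]$, and the remaining items in $[5S,6S]$. The delay of $f_i$ is $5S+1$.

Suppose that no subset has sum $S$. The packet of $f_i$ waits at most for one visit of $f_1$ and for the items that follow this visit. If the visit sends at most one packet, the delay is at most $4S+1\le5S$. Otherwise, let its second packet be the $k$-th packet of $f_1$ in the current busy period, so $k\ge2$. Let $S'$ be the sum of the items sent earlier in this busy period. When the second packet starts, the age of the busy period is at least $(k-1)(3S-\frac12)$ and at most $(k-1)2S+S'$. Hence $S'\ge S-\frac12$, and therefore $S'\ge S+1$. The delay is at most $4S+(2S-S')+1\le5S$.

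The worst-case delay thus exceeds $5S$ exactly for the positive instances.
\end{proof}

\section{Numerical Evaluation}
\label{sec:num}

We consider two examples in which all values can be computed by hand.

\subsection{Comparison to the state of the art}

\begin{prop}[Unbounded Gain]\label{prop:sep}
Consider $n\ge7$ flows with unit packets, $\alpha_j(t)=2+t/n$ for all $j$, and $\beta(t)=t$. Let $w_i=7$ and $w_j=2n$ for $j\ne i$.
\begin{enumerate}
\item Under WRR, Theorem~\ref{thm:wrr} gives a delay bound below $7n+2$.
\item Under IWRR, the delay can exceed $n(n-1)$. Hence so does every delay bound for WRR that uses only the arrival curves, the packet lengths, $\beta$ and the inequalities \eqref{eq:pair}.
\item The stair curve for WRR and the curve \eqref{eq:wrrm} vanish on $[0,2n(n-1)]$.
\end{enumerate}
\end{prop}

\begin{proof}
1. We have $B=2n$ and $\kappa=(1+\frac1{n-1})^{n-1}<e$, so $Q^*<2en$. The leftover rate $7/(7+Q^*)$ exceeds $1/n$. The delay is therefore at most $Q^*+2(7+Q^*)/7<\frac{18e}{7}n+2<7n+2$.

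2. The cycles $8,\dots,2n$ contain only cross slots, and there are at least $n$ of them. Let the server run at rate $1$ and start at time $0$ with cycle $8$. A packet of $f_i$ arrives at $0$, and the $c$-th packet of each cross-flow arrives at $n\pos{c-2}$. For $2\le c\le n$, we have $n(c-2)<(c-1)(n-1)$. By induction, the first $n$ of these cycles are full, and the packet of $f_i$ waits at least $n(n-1)$. This trajectory satisfies \eqref{eq:pair}, so every bound of the stated kind applies to it.

3. We have $Q_{\mathcal N}=2n(n-1)$, which settles the stair curve. In \eqref{eq:wrrm}, each cross-flow is charged at least $\min\{2n,\,2+t/n\}$. This is at least $t/(n-1)$ for $t\le2n(n-1)$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Flows & Theorem~\ref{thm:wrr} & Any bound from \eqref{eq:pair} & Stair curve, WRR M\\ \hline
10 & $<72$ & $>90$ & $\ge180$\\ \hline
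100 & $<702$ & $>9\,900$ & $\ge19\,800$\\ \hline
1000 & $<7\,002$ & $>999\,000$ & $\ge1\,998\,000$\\ \hline
\end{tabular}
\caption{Delay bounds for WRR in the setting of Proposition~\ref{prop:sep}.}
\label{tab:sep}
\end{table}

Table~\ref{tab:sep} lists the values. The gain comes from weights that are large compared with the bursts. In this regime, the new bound is better by an unbounded factor even than the uncorrected WRR M. The example also shows that interleaving can increase the worst-case delay by a factor of order $n$ when the cross-traffic is constrained. For unconstrained cross-traffic, the curve for IWRR always dominates that for WRR \cite{TLBB21}.

\subsection{Impact of the history}
\label{sec:history}

Let $\beta(t)=t$, and consider WRR with three flows. The flow $f_1$ has $w_1=3$, $l_1^{\max}=4$ and $\alpha_1(t)=4+t/4$. The flow $f_2$ has $w_2=1$, $l_2^{\max}=1$ and $\alpha_2\equiv17$. Neither has a minimum packet length. The flow of interest $f_3$ has $w_3=1$, unit packets and $\alpha_3\equiv1$.

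Admissibility forces $y=0$ and $p=5$. Here $\theta(x)=x$, and $\tau_6$ is nondecreasing in $P$. The best choice is thus $Y=u$, which gives $P=21-3u/4$. For $u$ near $16$, the recursion yields $H_1(3)=10$, $H_2(4)=1$ and
\[
\tau_6=14-\max\{6-u/4,\ 3u/4-10\}.
\]
By concavity, the local maximum at $u=16$ is global. The worst-case delay is therefore exactly $d^*=12$. In the worst case, $f_1$ holds back its data behind very short packets while $f_2$ sends $16$ units. It then releases $10$ units in a single visit.

The stair curve gives the bound $14$. The scenario $u=0$, in which all flows start together, gives only $7.25$, so the history cannot be ignored. The curve \eqref{eq:wrrm} with $M=\{2,3\}$ would give the bound $28/3<12$. Hence no valid service curve can dominate the uncorrected WRR M on all instances.

\section{Conclusion}
\label{sec:concl}

We have replaced the pairwise description of round-robin schedulers by a recursion over slots. It yields a strict leftover service curve and a delay bound for WRR, IWRR and all other cyclic schedules. The delay bound is exact for concave arrival curves and a convex service curve when cross-packets have no minimum length and the flow of interest meets the length condition of Theorem~\ref{thm:exact}. For WRR with token buckets and a rate-latency server that is not overloaded, a closed form can improve on every pairwise analysis by an unbounded factor.

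Two questions remain open. We have not determined the largest strict service curve, since its intervals may begin in the middle of a backlogged period of the flow of interest. For prescribed minimum packet lengths, Theorem~\ref{thm:np} excludes an exact polynomial-time analysis unless $\mathrm P=\mathrm{NP}$, but it leaves room for approximations with a guaranteed ratio.

\begin{thebibliography}{AFRS98}

\bibitem[AFRS98]{AFRS98} E.~Altman, S.~Foss, E.~Riehl, and S.~Stidham. Performance bounds and pathwise stability for generalized vacation and polling systems. \emph{Operations Research}, 46(1):137--148, 1998.

\bibitem[AK96]{AK96} E.~Altman and D.~Kofman. Bounds for performance measures of token rings. \emph{IEEE/ACM Transactions on Networking}, 4(2), 1996.

\bibitem[BBC18]{BBLC18} A.~Bouillard, M.~Boyer, and E.~Le~Corronc. \emph{Deterministic Network Calculus: From Theory to Practical Implementation}. Wiley-ISTE, 2018.

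\bibitem[BJT10]{BJT10} A.~Bouillard, L.~Jouhet, and E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In \emph{Proc.\ IEEE INFOCOM}, 2010.

\bibitem[BL18]{BL18} A.~Burchard and J.~Liebeherr. A general per-flow service curve for GPS. arXiv:1804.08034, 2018.

\bibitem[Bou]{BouImp} A.~Bouillard. Imperfect bandwidth-sharing policies using network calculus. \url{https://www.di.ens.fr/~bouillar/Publis/networking-wrr.pdf}.

\bibitem[Bou21]{Bou21} A.~Bouillard. Individual service curves for bandwidth-sharing policies using network calculus. \emph{IEEE Networking Letters}, 3(2), 2021.

\bibitem[CNS]{CNSerr} V.-C.~Constantin, P.~Nikolaus, and J.~Schmitt. Original and erratum: Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic. Revised version of arXiv:2202.08381.

\bibitem[CNS22]{CNS22} V.-C.~Constantin, P.~Nikolaus, and J.~Schmitt. Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic. In \emph{Proc.\ IFIP Networking}, 2022. arXiv:2202.08381.

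\bibitem[GJ79]{GJ79} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[KSC91]{KSC91} M.~Katevenis, S.~Sidiropoulos, and C.~Courcoubetis. Weighted round-robin cell multiplexing in a general-purpose ATM switch chip. \emph{IEEE Journal on Selected Areas in Communications}, 9(8), 1991.

\bibitem[LT01]{LBT01} J.-Y.~Le~Boudec and P.~Thiran. \emph{Network Calculus}. LNCS 2050, Springer, 2001.

\bibitem[PG93]{PG93} A.~K.~Parekh and R.~G.~Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. \emph{IEEE/ACM Transactions on Networking}, 1(3), 1993.

\bibitem[SLSF18]{SLSF18} A.~Soni, X.~Li, J.-L.~Scharbarg, and C.~Fraboul. Optimizing network calculus for switched Ethernet network with deficit round robin. In \emph{Proc.\ IEEE RTSS}, 2018.

\bibitem[TL21]{TLB} S.~M.~Tabatabaee and J.-Y.~Le~Boudec. Deficit round-robin: A second network calculus analysis. arXiv:2106.01034, 2021.

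\bibitem[TLB21]{TLBB21} S.~M.~Tabatabaee, J.-Y.~Le~Boudec, and M.~Boyer. Interleaved weighted round-robin: A network calculus analysis. \emph{IEICE Transactions on Communications}, E104-B(12), 2021. arXiv:2003.08372.

\end{thebibliography}

\end{document}
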